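# Causal variable selection for gene-environment interactions with a confounded, polygenic environment

Claude

*Autonomous unpublished manuscript*

Running head: Causal selection of nonlinear G×E interactions

## Abstract

Varying-coefficient models sort genetic variants into those with varying, constant and zero effects along an environmental gradient. The usual methods treat the environment as exogenous, which is doubtful for exposures such as body mass index. We allow unmeasured factors to affect the environment, the trait and the effect of every variant, and we allow every variant a direct effect on the trait. Genotypes are assumed to be independent of these factors and to act additively on the environment on an unknown monotone scale. Under support and continuity conditions, we give a necessary and sufficient condition for the causal coefficient functions to be identified up to two scalars. It holds generically with three variants and never with two.

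We then show that, with $n$ subjects and $d$ variants, the minimax threshold for selecting the causal interactions has order

$$\Big(\frac{\sqrt{\log d}}{n}\Big)^{\frac{2r}{4r+1}}+\frac1h\sqrt{\frac{\log d}{n}}+\frac{\sqrt{d\log d}}{nh^2}+\delta .$$

Here $r\ge1$ is the smoothness, and $h$ and $\delta$ are the total and the largest genetic effect on the environment. This result assumes a known genotype law with moderate local dependence, regularity and moment conditions, a bound on pleiotropy, and a polygenic regime in which $d$ grows and the threshold decays polynomially in $n$. It needs no sparsity. We also obtain the minimax threshold between constant and zero effects. For a fully polygenic environment of fixed heritability and $d$ comparable to $n$, both thresholds have the same order as without confounding.

**Key words:** Nonlinear gene-environment interaction; Mendelian randomization; Minimax threshold; Unmeasured confounding; Varying-coefficient model

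## 1 Introduction

A main reason to study gene-environment (G×E) interaction in complex disease is that environments can be changed. If the effect of a variant depends on obesity, then reducing obesity should change that effect. Wu, Zhong and Cui [1] studied such dependence for a set of variants through the varying-coefficient (VC) model

$$Y=\sum_{j=0}^d\beta_j(Z)X_j+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0. \tag{1}$$

Building on Tang et al. [2], they separated varying, non-zero constant and zero coefficients, with theory for fixed $d$. Klopp and Pensky [3] obtained minimax estimation rates for sparse VC models in high dimension.

All this work treats $Z$ as exogenous. Yet obesity, the leading example in [1], is heritable and is associated with diet, activity and social conditions, any of which may be the true modifier. A coefficient in (1) can therefore vary although intervening on $Z$ would leave the genetic effect unchanged. This obstacle is well recognized; see Keller [4], Dudbridge and Fletcher [5] and Biroli et al. [6].

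Instrumental variables are the usual remedy. Gorfine et al. [7] treat a parametric G×E term with a designated genetic instrument. The control function method of Newey et al. [8], extended to high-dimensional covariates by Fan et al. [9], handles nonlinear effects given valid instruments. Kang et al. [10] and Li and Guo [11] require a valid majority, while Escanciano et al. [12] show that nonlinearity can replace an exclusion restriction. Weak instruments in nonparametric models are studied in [13, 14, 15]. To our knowledge, none of these results determines when variant-specific coefficient functions are identified, or how large they must be to be selected. In that problem the candidate instruments are the very variants whose effects are in question.

We answer both questions, assuming that genotypes are independent of the unmeasured factors and act additively on some monotone transform of $Z$. The underlying observation is simple. If $Z$ modifies the effect of variant $j$, then so does every variant that shifts $Z$. If an unmeasured factor is responsible, those variants do not. Identification therefore requires a set of variants, and Theorem 1 gives the exact condition.

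Under assumptions (A1)–(A5) below, Theorems 2 and 3 give matching upper and lower bounds for the three-way selection problem of [1]. Two terms in the interaction threshold have known origins. The first is a nonparametric testing rate [18] adjusted for multiplicity. The third reflects the accuracy of a polygenic score [17] and the many-weak-instrument boundary for linear models [16]. We show that these costs add rather than multiply, so that over a range of dimensions confounding does not change the rate.

Section 2 presents the model, the procedure and the theorems. Section 3 works out the cost of confounding, and Section 4 discusses limitations. The paper is theoretical, and all proofs are in the Appendix.

## 2 Statistical Method

### 2.1 A varying-coefficient model with a confounded environment

Let $G_j\in\{-1,0,1\}$ code the $j$th genotype. Put $X_j=G_j-EG_j$, $X=(X_1,\ldots,X_d)^T$ and $X_0=1$. We observe $n$ independent copies of $(X,Y,Z)$, where

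$$Y=\sum_{j=0}^d\{\beta_j(Z)+U_j\}X_j,\qquad \psi(Z)=\alpha^TX+V. \tag{2}$$

The unobserved pair $(U,V)$ is independent of $X$, and $EU=0$. The function $\psi$ is an increasing homeomorphism of $\mathbb R$. The functions $\beta_j$ and $\psi$, the vector $\alpha$ and the law of $(U,V)$ are unknown.

The term $U_0$ contains the noise and the ordinary confounders. For $j\ge1$, $U_j$ collects the interactions of variant $j$ with unmeasured environments. All of these may depend on $V$. Moving the environment from $z$ to $z'$ by intervention changes the per-allele effect of variant $j$ by $\beta_j(z')-\beta_j(z)$. In contrast,

$$E(Y\mid X,Z)=\sum_j\{\beta_j(Z)+E(U_j\mid V)\}X_j,$$

so fitting (1) mixes the two sources of variation.

We write $\|\cdot\|$ for the Euclidean or $L_2[0,1]$ norm, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The range of interest for $Z$ is $[0,1]$. The size of an interaction is $\|\beta_j^\circ\|$, where $\beta^\circ=\beta-\int_0^1\beta$. We seek the sets $\mathcal V$, $\mathcal C$ and $\mathcal Z$ of variants with varying, non-zero constant and zero coefficients. Constant and zero refer to the whole real line.

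### 2.2 Computational Algorithm

As in Sesia et al. [19], the genotype law is taken as known. Let $\partial j$ consist of $j$ and its neighbours in the conditional independence graph of $X$, and define

$$\xi_j=\frac{X_j-E(X_j\mid X_{-j})}{\operatorname{Var}(X_j\mid X_{-j})}.$$

Let $B(z)$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil r\rceil$ on $K$ equal subintervals of $[0,1]$, with $B=0$ outside $[0,1]$. Split the sample into four parts of size $\lfloor n/4\rfloor$, with sample averages $\mathbb P_1,\ldots,\mathbb P_4$. The tuning quantities are specified in Section 2.3.

*Polygenic score.* With $\chi(z)=\min\{1,\max(0,z)\}$, compute

$$\hat w_l=\mathbb P_1\{\xi_l\chi(Z)\},\qquad T_j=h^{-2}\sum_{l\notin\partial j}\hat w_l\xi_l .$$

Then compute the following two functions and clip their values to $[-C_0,C_0]$:

$$\hat A_j(z)=\mathbb P_2\{T_jI(Z>z)\},\qquad \hat N_j(z)=\mathbb P_2\{T_j\xi_jY I(Z\le z)\}.$$

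*Stage 1.* For $s=3,4$, let

$$\hat\theta_{js}=\mathbb P_s\big[B(Z)\{\hat N_j(Z)+\hat A_j(Z)\xi_jY\}\big]. \tag{3}$$

Place $j$ in $\hat{\mathcal V}$ if $Q_j=\hat\theta_{j3}^T\hat\theta_{j4}>\lambda_1^2$.

*Stage 2.* Let $\hat\mu_j$ be the full-sample average of $\xi_jY$. Place each remaining $j$ in $\hat{\mathcal C}$ if $|\hat\mu_j|>\lambda_2$, and in $\hat{\mathcal Z}$ otherwise.

Both terms in braces in (3) are confounded, but their confounding cancels up to the size of a single $\alpha_l$. Neither $\psi$ nor the control variable $V$ is estimated. After one sort of the values of $Z$, selection takes $O(nd)$ operations.

The shape of an interaction can also be estimated. Let $(\hat\beta_j,\hat c_j)$ minimize, to within $1/n$,

$$\Big\|\hat\theta_{j3}-\mathbb P_3\Big[B(Z)\Big\{c+\int_0^Z\hat A_j(z)\beta'(z)\,dz\Big\}\Big]\Big\| \tag{4}$$

over $|c|\le C_0$ and functions $\beta$ on $[0,1]$ whose Hölder norm of order $r$ is at most $M$.

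### 2.3 Selection of tuning parameters

The tuning depends on the smoothness $r$ and on numbers $h$ and $\delta$ such that

$$h\le\|\alpha\|\le2h,\qquad \max_j|\alpha_j|\le\delta. \tag{5}$$

Put $L=\log d$ and

$$\rho_0=\Big(\frac{\sqrt L}{n}\Big)^{\frac{2r}{4r+1}},\qquad \epsilon_n=\frac1h\sqrt{\frac Ln}+\frac{\sqrt{dL}}{nh^2},$$

$$\rho_n=\rho_0+\epsilon_n+\delta,\qquad \tau_n=\sqrt{L/n}+\delta .$$

For selection, take $K=\lceil(n/\sqrt L)^{2/(4r+1)}\rceil$, $\lambda_1=C_1\rho_n$ and $\lambda_2=C_1\tau_n$. For estimation, take $K=\lceil n^{1/(2r+1)}\rceil$ in (3) and (4).

### 2.4 Identification and Asymptotic Results

We first consider any fixed $d$. Call a specification of (2) *regular* if all $3^d$ genotype vectors have positive probability, the $\beta_j$ are continuous, and $V$ has a positive density and finite variance. Two specifications are *equivalent* if they give the same law of $(X,Y,Z)$.

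**Theorem 1.** *Consider a regular specification and the condition*

(D) *for each $j\in\{1,\ldots,d\}$, the set $\{\alpha_l:l\ne j\}$ lies in no lattice $\lambda\mathbb Z$, $\lambda>0$.*

*(1) If (D) holds, the coefficient functions of the equivalent regular specifications are exactly*

$$\tilde\beta_j(z)=\beta_j(z)+\alpha_j\{c_1+c_2\psi(z)\},\quad j=1,\ldots,d,\qquad (c_1,c_2)\in\mathbb R^2 .$$

*(2) If (D) fails at $j$, there are equivalent regular specifications in which $\tilde\beta_j$ ranges over an infinite-dimensional family, while the coefficients of the other variants are unchanged.*

Condition (D) holds for almost every $\alpha$ when $d\ge3$. It fails whenever at most two variants affect the environment. Under (D), the part of each interaction that is nonlinear in $\psi$ is identified without any valid instrument. Under the further restriction that $\beta_j\equiv0$ for a majority of the variants with $\alpha_j\ne0$, as in [10], all of $\beta_1,\ldots,\beta_d$ are identified. Indeed, two majorities intersect, which forces $c_1=c_2=0$.

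For the asymptotic results, fix $M_0,M\ge1$, $r\ge1$ and $\kappa>0$. Everything else may depend on $n$.

**(A1)** The law of $X$ is known. There is a graph with degrees at most $M_0$ such that the law of $X_j$ given $X_{-j}$ depends only on the neighbours of $j$, and gives each genotype probability at least $1/M_0$. For all functions $|u_j|\le\omega_j$ and all $q\ge1$,

$$\Big\|\sum_j\{u_j(X_j)-Eu_j(X_j)\}\Big\|_q\le M_0\sqrt q\,\|\omega\|.$$

**(A2)** Given $U$, the variable $V$ has a twice continuously differentiable density $p(\cdot\mid U)$ with $p^2+(p')^2+(p'')^2\le Mp$. Also $\|V\|_6\le M$, and $\|Y\|_q\le Mq^2$ for all $q\ge1$. On $[0,1]$, the density $f$ of $Z$ is at least $1/M$, and $\psi$ is continuously differentiable with $1/M\le\psi'\le M$ and $|\psi(0)|\le M$.

**(A3)** For $j\ge1$, the Hölder norm of order $r$ of $\beta_j$ on $[0,1]$ is at most $M$. There are numbers $\nu_0,\ldots,\nu_d$ with $\|\nu\|\le M$ such that $\|U_j\|_2\le\nu_j$ and $|\beta_j(z)|\le\nu_j\{1+\psi(z)^2\}$ for all $z$.

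**(A4)** The bounds (5) hold, and $\sum_{j\ge1}|\alpha_j|\nu_j\le Mh^2$.

**(A5)** $d\ge n^\kappa$, $\rho_n\le n^{-\kappa}$, $h\le1$ and $4h\sqrt{L/d}\le\delta\le h/L$.

By geometric mixing and Azuma's inequality, (A1) holds for a Markov chain of genotypes whose initial and transition probabilities are bounded away from zero. The density condition in (A2) requires the environment to retain some smooth variation given the confounders. (A3) allows all $d$ variants to have effects. The second part of (A4) limits pleiotropy. When $h$ is bounded below, it follows from (A3) by the Cauchy–Schwarz inequality, with a larger $M$. The lower bound on $\delta$ in (A5) is mild, since (5) already forces $\delta\ge h/\sqrt d$.

**Theorem 2.** *Assume (A1)–(A5). There are constants $C_0,C_1,C_2$, depending only on $(M_0,M,r,\kappa)$, for which the following hold.*

*(1) For large $n$, with probability at least $1-n^{-2}$, the procedure places every variant with $\|\beta_j^\circ\|\ge C_2\rho_n$ in $\hat{\mathcal V}$, every variant with a constant coefficient $|\beta_j|\ge C_2\tau_n$ in $\hat{\mathcal C}$, and every variant with $\beta_j\equiv0$ in $\hat{\mathcal Z}$.*

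*(2) $\max_{1\le j\le d}\|\hat\beta_j^\circ-\beta_j^\circ\|=O_p\big(n^{-r/(2r+1)}+\epsilon_n+\delta\big)$.*

*(3) If $\beta_j$ is constant, $\sqrt n\,\delta\to0$, and $\sigma_j^2=\operatorname{Var}(\xi_jY)$ is bounded away from zero, then $\sqrt n(\hat\mu_j-\beta_j)/\sigma_j\xrightarrow{d}N(0,1)$.*

Neither threshold in part (1) can be improved in order. Fix any genotype law satisfying (A1). Let $\mathcal P(\rho,\tau)$ be the class of models satisfying (A2)–(A4) in which each $\beta_j$, $j\ge1$, has $\|\beta_j^\circ\|\ge\rho$, or is a constant with $|\beta_j|\ge\tau$, or is zero.

**Theorem 3.** *Assume (A1) and (A5), and let $M$ exceed a constant depending only on $(M_0,r)$. There is $c>0$, depending only on $(M_0,M,r,\kappa)$, such that for large $n$ and all $\rho,\tau>0$,*

$$\inf_{\tilde{\mathcal V}}\ \sup_{\mathcal P(c\rho_n,\tau)}P(\tilde{\mathcal V}\ne\mathcal V)\ge\frac12,\qquad \inf_{\tilde{\mathcal C}}\ \sup_{\mathcal P(\rho,c\tau_n)}P(\tilde{\mathcal C}\ne\mathcal C)\ge\frac12 .$$

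*The infima are over all estimators. With $\rho_0$ and $\sqrt{L/n}$ in place of $\rho_n$ and $\tau_n$, the bounds hold already in the unconfounded submodel (1).*

## 3 The Cost of Confounding

Consider a fully polygenic environment of fixed heritability, meaning that $h$ is fixed and $\delta=4h\sqrt{L/d}$. Let $d\asymp n^\vartheta$ with $0<\vartheta<2$. Then (A5) holds for small $\kappa$, and Theorems 2 and 3 give Table 1.

**Table 1:** Minimax threshold for causal interactions under (A1)–(A4).

| Dimension | Threshold | Limiting factor |
|---|---|---|
| $\vartheta<1-\frac1{4r+1}$ | $\sqrt{L/d}$ | the ambiguity in Theorem 1 |
| $\lvert\vartheta-1\rvert<\frac1{4r+1}$ | $(\sqrt L/n)^{2r/(4r+1)}$ | nonparametric testing, as without confounding |
| $\vartheta>1+\frac1{4r+1}$ | $\sqrt{dL}/n$ | the accuracy of the polygenic score |

The threshold is not monotone in $d$. Spreading heritability over more variants shrinks the unidentified part of each coefficient, but it makes the score harder to learn. For $1\le\vartheta<1+1/(4r+1)$ we also have $\tau_n\asymp\sqrt{L/n}$. In that range the whole three-way classification is achieved at the unconfounded rates, even if the confounding is of constant size.

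## 4 Discussion

Within model (2), the classification sought in [1] has a causal version that can be solved without measuring the confounders or finding an instrument with no direct effect. Theorem 1 also gives a reason for set-based analysis beyond statistical power: a model with one or two variants does not identify even the nonlinear part of a causal interaction.

The assumptions are substantive. Independence of $X$ and $(U,V)$ excludes uncorrected population structure. Model (2) excludes direct epistasis, and interactions between $Z$ and the unmeasured factors. Genetic effects on the environment may vary with its level through $\psi$, but not otherwise between individuals. The rate results require a known genotype law without near-perfect linkage disequilibrium, and the tuning uses $r$, $h$, $\delta$ and the constants of the class. We have not addressed adaptation or finite-sample calibration.

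## Appendix: Technical Proofs

### Useful notations and lemmas

The lemmas assume (A1)–(A5) and that $n$ is large. Constants $c,C>0$, including those in $O(\cdot)$, depend only on $(M_0,M,r,\kappa)$. By (A5), $n^\kappa\le d\le n^2$, so $L\asymp\log n$.

Write $S=\alpha^TX$, $b_j=\beta_j\circ\psi^{-1}$, $W_j(t)=b_j(t)+U_j$ and $R(x,t)=\sum_{j=0}^dW_j(t)x_j$. We abbreviate $p(v\mid U)$ to $p(v)$. By (A2), $p$, $|p'|$ and $|p''|$ are at most $M$.

The density of $\psi(Z)$ is $f_0(t)=Ep(t-S)$. Put $a=f_0\circ\psi$. On $[0,1]$ we have $f=\psi'a$, $c\le a\le C$ and $|a'|\le C$. Define

$$H_j(z)=a(z)\beta_j(z)-\int_{-\infty}^{\psi(z)}b_j(t)f_0'(t)\,dt .$$

The integral converges by (B.2) below. Directly from the definition,

$$H_j\equiv0\ \text{ if }\beta_j\text{ is constant},\qquad H_j'=a\beta_j'\ \text{ a.e. on }[0,1]. \tag{B.1}$$

**Lemma 1.** *(i) $|\xi_j|\le C$, and $\|u^T\xi\|_q\le C\sqrt q\|u\|$ for all $u\in\mathbb R^d$ and $q\ge1$.*

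*(ii) For $l\notin\partial j$ and twice continuously differentiable $F$,*

$$E\{\xi_jF(X)\}=E\frac{\partial F}{\partial x_j}(X^*),\qquad E\{\xi_j\xi_lF(X)\}=E\frac{\partial^2F}{\partial x_j\partial x_l}(X^*).$$

*In each formula, $X^*$ does not depend on $F$ and differs from $X$ only in the differentiated coordinates, by at most 2 in each. The pair $(X,X^*)$ is independent of $(U,V)$.*

*Proof.* (i) The conditional variances are bounded below by (A1). Partition the variants into at most $M_0+1$ classes, none containing two neighbours. Given the variants outside a class, the $\xi_j$ in that class are independent, centred and bounded. Apply Hoeffding's inequality to each class.

(ii) This is the zero-bias identity of Goldstein and Reinert [20], applied conditionally. Given $X_{-j}$, the function $y\mapsto E\{\xi_jI(X_j>y)\mid X_{-j}\}$ is nonnegative, has integral one, and vanishes outside the convex hull of the range of $X_j$. Draw $X_j^*$ from this density. The first formula then follows from the fundamental theorem of calculus.

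For the second, condition on all variants other than $j$ and $l$. Then $X_j$ and $X_l$ are independent, $\xi_j$ depends only on $X_j$, and $\xi_l$ only on $X_l$. Apply the first formula in each coordinate. □

For $z\in[0,1]$ and $l\notin\partial j$, define

$$a_l(z)=E\{\xi_lI(Z>z)\},\qquad e_{jl}(z)=E\{\xi_j\xi_lYI(Z\le z)\},\qquad m_j(z)=f(z)E(\xi_jY\mid Z=z).$$

Let $w_l=E\hat w_l=\int_0^1a_l$, and put

$$A_j=h^{-2}\sum_{l\notin\partial j}w_la_l,\qquad N_j=h^{-2}\sum_{l\notin\partial j}w_le_{jl}.$$

Part (iii) of the next lemma is the cancellation behind (3).

**Lemma 2.** *Uniformly in $j\ge1$ and $z\in[0,1]$:*

*(i) $\|w\|^2+\sum_la_l(z)^2+\sum_{l\notin\partial j}e_{jl}(z)^2\le Ch^2$.*

*(ii) The functions $m_j$, $A_j$, $N_j$, $H_j$ and $f(z)E(Y^2\mid Z=z)$ are bounded by $C$.*

*(iii) For some $\gamma_j\in[c,C]$, we have $A_j=\gamma_ja+O(\delta)$ and*

$$fN_j+A_jm_j=\gamma_jfH_j+O(\delta).$$

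*(iv) If $\beta_j$ is constant, then $E(\xi_jY)=\beta_j+O(\delta)$.*

*Proof.* Let $S'$ be independent of $(U,V)$ with $|S'-S|\le4\delta$, and let $f_1$ be the density of $S'+V$. Let $F(t)$ be any random function with $\|F(t)\|_2\le1+t^2$. For $k=0,1,2$, assumption (A2) and two applications of the Cauchy–Schwarz inequality give

$$\int E|F(t)p^{(k)}(t-S')|\,dt\le C\int(1+t^2)f_1(t)^{1/2}dt\le C\Big\{\int(1+t^2)^3f_1(t)\,dt\Big\}^{1/2}\le C. \tag{B.2}$$

By (A1) and (A3), $\|W_l(t)\|_2\le2\nu_l(1+t^2)$ and $\|R(X,t)\|_2+\|R(X^*,t)\|_2\le C(1+t^2)$.

Applying Lemma 1 to $x\mapsto P\{V>\psi(z)-\alpha^Tx\}$ gives

$$a_l(z)=\alpha_lEp\{\psi(z)-\alpha^TX^*\}=\alpha_l\{a(z)+O(\delta)\}. \tag{B.3}$$

Next let $\Phi(x,t)=R(x,t)p(t-\alpha^Tx)$. Conditioning on $(X,U)$ shows that

$$m_j(z)=\psi'(z)E\{\xi_j\Phi(X,\psi(z))\},\qquad e_{jl}(z)=\int_{-\infty}^{\psi(z)}E\{\xi_j\xi_l\Phi(X,t)\}\,dt .$$

The derivatives needed for Lemma 1 are

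$$\frac{\partial\Phi}{\partial x_j}=W_jp-\alpha_jRp',\qquad \frac{\partial^2\Phi}{\partial x_j\partial x_l}=-\alpha_lW_jp'-\alpha_jW_lp'+\alpha_j\alpha_lRp''. \tag{B.4}$$

Set

$$g_j(z)=E[U_jp\{\psi(z)-S\}],\qquad n_j(z)=-\int_{-\infty}^{\psi(z)}E\{W_j(t)p'(t-S)\}\,dt.$$

Both functions are bounded. Since $|\psi|\le2M$ on $[0,1]$ and $|p'|\le M$, the first formula in (B.4) yields

$$m_j=\psi'(a\beta_j+g_j)+O(\delta). \tag{B.5}$$

In the second formula, (B.2) bounds the contributions of the last two terms by $C\delta\nu_l$ and $C\delta|\alpha_l|$. In its first term, replace $\alpha^TX^*$ by $S$. Write the change in $p'$ as an integral of $p''$ along the segment between these points. By (B.2), the error is $O(\delta|\alpha_l|)$. Hence

$$e_{jl}=\alpha_ln_j+O\{\delta(|\alpha_l|+\nu_l)\}. \tag{B.6}$$

Part (i) follows from (B.3), (B.6) and $\delta\le h$.

Put $\gamma_j=h^{-2}\sum_{l\notin\partial j}w_l\alpha_l$. By (B.3), $w_l=\alpha_l\{\int_0^1a+O(\delta)\}$. Also $\sum_{l\in\partial j}\alpha_l^2\le(M_0+1)\delta^2=o(h^2)$. Therefore $\gamma_j\in[c,C]$. Summing (B.3) and (B.6) and using (A4),

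$$A_j=\gamma_ja+O(\delta),\qquad N_j=\gamma_jn_j+O(\delta).$$

The part of $n_j$ involving $U_j$ integrates to $-g_j$, so $n_j+a\beta_j+g_j=H_j$. Together with (B.5) and $f=\psi'a$, this proves (iii).

Part (ii) follows from these expansions and from $f(z)E(Y^2\mid Z=z)\le M\psi'(z)E\{R(X,\psi(z))^2\}$.

For (iv), integrate the first formula in (B.4) over all $t$. The first term contributes $\beta_j+EU_j=\beta_j$, and the second is $O(\delta)$ by (B.2). □

Let $\Pi$ be the orthogonal projection onto the span of $B$. We use the standard bounds $\|B(z)\|^2\le CK$, and $\|\beta-\Pi\beta\|\le CK^{-r}$ for $\beta$ of bounded Hölder norm.

**Lemma 3.** *Let $\beta$ have Hölder norm at most $2M$, and let $H$ be absolutely continuous with $H'=a\beta'$. For large $K$,*

$$\|\Pi(fH)\|\ge c\|\beta^\circ\|-CK^{-r}.$$

*Proof.* Up to an additive constant, $\beta(z)=H(z)/a(z)+\int_0^zHa'/a^2$. Thus $\|\beta^\circ\|\le C\|H\|$.

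Next write $H=a\beta^\circ+J$, where $J'=-a'\beta^\circ$. Let $\bar a$ and $\bar J$ be the piecewise averages of $a$ and $J$ on the $K$ subintervals. The function $\bar a\,\Pi\beta^\circ+\bar J$ lies in the span of $B$. Since $|a-\bar a|\le C/K$, Poincaré's inequality gives

$$\|H-\Pi H\|\le CK^{-r}+C\|\beta^\circ\|/K.$$

Finally,

$$\|\Pi(fH)\|\,\|H\|\ge\langle fH,\Pi H\rangle\ge M^{-1}\|H\|^2-C\|H\|\,\|H-\Pi H\|.$$

Combining the three bounds proves the lemma. □

**Lemma 4.** *Let $\zeta$ take values in a separable Hilbert space, with $(E\|\zeta\|^q)^{1/q}\le B_0q^3$ for all $q\ge1$. Let $\bar\zeta$ be the mean of $m\asymp n$ independent copies. Each of the following holds with probability at least $1-Cn^{-5}$.*

*(i) $\|\bar\zeta-E\zeta\|\le CB_0\sqrt{L/n}$.*

*(ii) If the dimension is $k$ and $E\langle u,\zeta\rangle^2\le C$ for all unit vectors $u$, then*

$$\|\bar\zeta-E\zeta\|\le C\sqrt{(k+L)/n}+CB_0L^3(k+L)/n.$$

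*Proof.* We use Bernstein's inequality in Hilbert space [21]. For independent centred terms with norm at most $b$ and second moment at most $s^2$, the mean has norm at most $C(s\sqrt{x/m}+bx/m)$ with probability at least $1-2e^{-x}$.

Take $q=12\log n$, and replace $\zeta$ by zero when $\|\zeta\|>eB_0q^3$. This event has probability at most $n^{-12}$, and the expectation changes by at most $8B_0n^{-6}$. For (i), apply the inequality with $x=5\log n$. For (ii), apply it to the projections on a $1/2$-net of the unit sphere with at most $5^k$ points, taking $x=k\log5+5\log n$. □

### Proofs of Theorem 1

We may use the codes $G_j$ in place of $X_j$, with $G_0=1$. This changes only $\beta_0$, $U_0$ and the location of $V$. By shifting $\psi$, we may take $EV=0$.

At $t=S+V$ we have $S=t-V$ and $S(t+V)=t^2-V^2$. Hence, with either coding, the following changes preserve $Y$ and $EU=0$:

$$\begin{aligned}
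b_0(t)&\mapsto b_0(t)-c_1t-c_2(t^2-EV^2),& b_j(t)&\mapsto b_j(t)+\alpha_j(c_1+c_2t),\\
U_0&\mapsto U_0+c_1V+c_2(V^2-EV^2),& U_j&\mapsto U_j+c_2\alpha_jV .
\end{aligned} \tag{B.7}$$

Thus every pair $(c_1,c_2)$ occurs.

**(A) Proof of Theorem 1(1).** Write $\Delta_lu(t)=u(t+\alpha_l)-u(t)$. We use a classical fact. If $u$ is continuous and $\Delta_lu$ is constant for a collection of $\alpha_l$ lying in no lattice, then $u$ is affine. Indeed, the shifts with constant increments form a closed subgroup of $\mathbb R$, which must be all of $\mathbb R$, and Cauchy's equation applies. If those increments are zero, then $u$ is constant.

Take an equivalent regular specification, marked by tildes. Let $F$ and $\tilde F$ be the distribution functions of $V$ and $\tilde V$, and let $\phi=\tilde\psi\circ\psi^{-1}$. Equality of the laws of $Z$ given $G=g$ means that

$$F(t-\alpha^Tg)=\tilde F\{\phi(t)-\tilde\alpha^Tg\}.$$

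Taking $g=0$ gives $F=\tilde F\circ\phi$. Since $\tilde F$ is strictly increasing, $\phi(t-\alpha^Tg)=\phi(t)-\tilde\alpha^Tg$, so $\phi$ is affine. After an affine rescaling, which leaves $\tilde\beta$ unchanged, we have $\tilde\psi=\psi$ and $\tilde\alpha=\alpha$. Then $V$ is the same function of the data in both specifications.

Put $u_j=\tilde b_j-b_j$. Equating the two expressions for $E(Y\mid G=g,V=v)$ gives, for almost every $v$,

$$\sum_{j=0}^dg_ju_j(v+\alpha^Tg)=\sum_{j=0}^dg_j\{E(U_j\mid V=v)-E(\tilde U_j\mid\tilde V=v)\}. \tag{B.8}$$

By continuity, the left side is affine in $g$ for every $v$. Take forward differences in $g_l$ and $g_m$, starting from $g_l=g_m=-1$ and allowing $l=m$. For all $t$ and all values of the other $g_j$, we obtain

$$\sum_{j=0}^dg_j\Delta_l\Delta_mu_j(t)+\Delta_lu_m(t+\alpha_m)+\Delta_mu_l(t+\alpha_l)=0. \tag{B.9}$$

Varying $g_j$ with $t$ fixed shows that $\Delta_l\Delta_mu_j=0$ whenever $j\notin\{0,l,m\}$. By (D), $\Delta_lu_j$ is constant for each $l\ne j$. By (D) again, $u_j$ is affine for each $j\ge1$. Denote its slope by $s_j$.

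Now (B.9) reads $\Delta_m\Delta_lu_0=-(\alpha_ls_m+\alpha_ms_l)$, so $\Delta_lu_0$ is affine. Fix $l$ with $\alpha_l\ne0$. The case $m=l$ shows that $\Delta_lu_0$ has slope $-2s_l$. The other cases then give $\alpha_ls_m=\alpha_ms_l$. Hence $s=c_2\alpha$ for some $c_2$.

Applying (B.7) to the second specification, we may therefore assume $s=0$. All $\Delta_m\Delta_lu_0$ then vanish, so $u_0$ is affine. A further application of (B.7), with $c_2=0$, removes its slope. Every $u_j$ is now constant, and averaging (B.8) over $V$ shows that these constants are zero. □

**(B) Proof of Theorem 1(2).** Suppose that $\alpha_l\in\lambda\mathbb Z$ for all $l\ne j$. Let $\omega$ be a positive integer multiple of $2\pi/\lambda$. Put $k=\sin(\omega\alpha_j)/\{\cos(\omega\alpha_j)-1\}$, with $k=0$ if the denominator vanishes.

At $t=v+\alpha^Tg$, the expression $k\sin(\omega t)+g_j\cos(\omega t)$ depends on $g$ only through $g_j$. Its second difference in $g_j$ is

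$$2\sin(\omega v)\big[k\{\cos(\omega\alpha_j)-1\}-\sin(\omega\alpha_j)\big]=0.$$

It therefore equals $q_0(v)+g_jq_1(v)$ for bounded functions $q_0$ and $q_1$. Add $k\sin(\omega t)-Eq_0(V)$ to $b_0$, and $\cos(\omega t)-Eq_1(V)$ to $b_j$. Subtract the centred versions of $q_0(V)$ and $q_1(V)$ from $U_0$ and $U_j$. The data are unchanged, and linear combinations over $\omega$ give the required family. □

### Proofs of Theorem 2

**(A) The estimated functions.** By Lemma 1(i), for each unit vector $u$, the variable $u^T(\hat w-w)$ is sub-Gaussian with variance factor $C/n$. A union bound over a $1/2$-net and Lemma 2(i) give

$$\|\hat w\|\le C(h+\sqrt{d/n})$$

with probability at least $1-e^{-d}$.

Before clipping, the mean of $\hat N_j$ given the first subsample is

$$h^{-2}\sum_{l\notin\partial j}\hat w_le_{jl}=\mathbb P_1\zeta,\qquad \zeta=h^{-2}\chi(Z)\sum_{l\notin\partial j}\xi_le_{jl}(\cdot)\in L_2[0,1].$$

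Here $E\zeta=N_j$. Lemmas 1(i) and 2(i), with Minkowski's integral inequality, give $(E\|\zeta\|^q)^{1/q}\le C\sqrt q/h$. By Lemma 4(i), the conditional mean is within $Ch^{-1}\sqrt{L/n}$ of $N_j$.

Given the first subsample, $\|T_j\xi_jY\|_q\le Cq^{5/2}\|\hat w\|/h^2$. A second use of Lemma 4(i) puts $\hat N_j$ within $C\epsilon_n$ of its conditional mean. The same argument applies to $\hat A_j$.

Choose $C_0$ to exceed the bounds on $|A_j|$, $|N_j|$ and $|\gamma_jH_j|$ from Lemma 2. Clipping then cannot increase the errors, and

$$\|\hat A_j-A_j\|+\|\hat N_j-N_j\|\le C\epsilon_n. \tag{B.10}$$

Here and below, Lemma 4 is used a bounded number of times for each variant. Since $d\le n^2$, all the resulting bounds hold together with probability at least $1-n^{-2}$.

Condition on the first two subsamples, and let $\theta_j$ be the common mean of $\hat\theta_{j3}$ and $\hat\theta_{j4}$. Identifying a function in the span of $B$ with its coefficients, we have $\theta_j=\Pi(f\hat N_j+\hat A_jm_j)$. By (B.10) and Lemma 2,

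$$\|\theta_j-\gamma_j\Pi(fH_j)\|\le C(\epsilon_n+\delta). \tag{B.11}$$

By clipping and Lemma 2(ii), the summands in (3) meet the conditions of Lemma 4(ii) with $B_0=C\sqrt K$. Both choices of $K$ satisfy $L\le K\le2n^{2/5}$. Put $\eta_s=\hat\theta_{js}-\theta_j$. For any unit vector $u$ independent of subsample $s$, Lemma 4(ii) gives

$$\|\eta_s\|\le C\sqrt{K/n},\qquad |u^T\eta_s|\le C\sqrt{L/n}. \tag{B.12}$$

**(B) Proof of Theorem 2(1).** Expand

$$Q_j=\|\theta_j\|^2+\theta_j^T(\eta_3+\eta_4)+\eta_3^T\eta_4.$$

Apply (B.12) in the direction of $\theta_j$, and for $s=4$ also in the direction of $\eta_3$. This gives

$$\big|Q_j-\|\theta_j\|^2\big|\le C\|\theta_j\|\sqrt{L/n}+C\sqrt{KL}/n\le\tfrac12\|\theta_j\|^2+C\rho_0^2 .$$

If $\beta_j$ is constant, then (B.1) and (B.11) give $Q_j\le C\rho_n^2$. So $j\notin\hat{\mathcal V}$ when $C_1$ is large.

If $\|\beta_j^\circ\|\ge C_2\rho_n$, then Lemma 3, (B.11) and $K^{-r}\le\rho_0$ give $\|\theta_j\|\ge(cC_2-C)\rho_n$. So $j\in\hat{\mathcal V}$ when $C_2$ is large relative to $C_1$.

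For constant $\beta_j$, Lemmas 2(iv) and 4(i) give $|\hat\mu_j-\beta_j|\le C\tau_n$. Stage 2 is therefore correct when $C_1>C$ and $C_2>2C_1$. □

**(C) Proof of Theorem 2(2) and 2(3).** Put $\Delta_n=\sqrt{K/n}+\epsilon_n+\delta$. Each function $F(z)=c+\int_0^z\hat A_j\beta'$ in (4) satisfies $|F(0)|\le C$ and $|F'|\le C$. On $[0,1]$ it has the representation $F(z)=F(0)+\int_0^1F'(s)I(z>s)\,ds$. Let

$$D(s)=\|(\mathbb P_3-E)\{B(Z)I(Z>s)\}\|,$$

so that $ED(s)\le C\sqrt{K/n}$. Simultaneously for all such $F$ and all $j$,

$$\|\mathbb P_3\{B(Z)F(Z)\}-\Pi(fF)\|\le C\Big\{D(0)+\int_0^1D(s)\,ds\Big\}=O_p(\sqrt{K/n}).$$

Replacing $\hat A_j$ by $\gamma_ja$ changes $F$ by $O(\epsilon_n+\delta)$. By (B.11) and (B.12), criterion (4) therefore equals

$$\gamma_j\|\Pi(fH)\|+O_p(\Delta_n),\qquad H(z)=H_j(z)-c/\gamma_j-\int_0^za\beta',$$

uniformly in $(j,c,\beta)$.

The feasible choice $c=\gamma_jH_j(0)$, $\beta=\beta_j$ gives $H=0$. At the minimizer we thus have $\|\Pi(fH)\|=O_p(\Delta_n)$, with $H'=a(\beta_j-\hat\beta_j)'$. Lemma 3 now proves part (2).

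Part (3) follows from Lemma 2(iv) and Lyapunov's central limit theorem, since $\xi_jY$ has bounded third moment. □

### Proofs of Theorem 3

A sum of at most three positive terms is comparable to its largest term. It therefore suffices to treat each of $\rho_0$, $\epsilon_n$, $\delta$ and $\sqrt{L/n}$ separately. In every construction $\psi(z)=z$.

We use Fano's inequality in the following form. For laws $P_j$, $j\in J$, and any law $P_0$, every rule for recovering $j$ has average error at least

$$1-\frac{\max_j\mathrm{KL}(P_j,P_0)+\log2}{\log|J|}. \tag{B.13}$$

Let $\alpha^*$ have $\lceil h^2/\delta^2\rceil$ entries equal to $\delta$ and the rest zero. By (A5), it satisfies (5) and has at least $d/2$ zero entries.

**(A) The terms $\rho_0$ and $\sqrt{L/n}$.** This is the classical mixture argument [18]. Take $\alpha=\alpha^*$, and let $J$ index its zero entries. Let $U_0$ and $V$ be independent standard normal variables, and let $U_j=0$ for $j\ge1$. There is then no confounding. Under $P_0$, all coefficients vanish.

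For constant effects, let $P_j$ have the single non-zero coefficient $\beta_j=c\sqrt{L/n}$. Then $\mathrm{KL}(P_j,P_0)\le c^2L/2$.

For varying effects, fix a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Take the value of $K$ used for selection, and let $\rho=c\rho_0$. Let $P_j$ be the mixture, over independent uniform signs $\sigma_k$, of the models whose only non-zero coefficient is

$$\beta_j(z)=\beta_\sigma(z)=\rho\sum_{k=1}^K\sigma_k\varphi(Kz-k+1).$$

Then $\|\beta_j^\circ\|=\rho$, and the Hölder norm is at most $C\rho K^r\le M$ for small $c$. The rest of (A2)–(A4) holds for large $M$, because $V$ is normal, $S$ has bounded variance and $\alpha_j=0$.

Put $q_k=E\{X_j^2\varphi(KZ-k+1)^2\}\le C/K$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then $K\le n$,

$$\begin{aligned}
1+\chi^2(P_j,P_0)&=E_{\sigma,\sigma'}\big[E\exp\{X_j^2\beta_\sigma(Z)\beta_{\sigma'}(Z)\}\big]^n\\
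&\le e^{Cn\rho^4}\prod_k\cosh(n\rho^2q_k)\le e^{Cn^2\rho^4/K}.
\end{aligned}$$

Hence $\mathrm{KL}(P_j,P_0)\le Cc^4L$. In both cases (B.13) exceeds $1/2$ for small $c$. This also proves the last sentence of the theorem.

**(B) The term $\delta$.** Take $\alpha=\alpha^*$. Let $V$ have density $p_V=k^4$, where $k$ is smooth and even, is positive on a bounded open interval, and vanishes elsewhere. Choose the interval long enough that $f$ is bounded below on $[0,1]$. This is possible since $S$ has bounded variance.

Let $e_0$ and $e_1$ be standard logistic variables, independent of each other and of $V$. Start from the model

$$\beta\equiv0,\qquad U_0=e_0,\qquad U_j=\alpha_je_1\quad(j\ge1).$$

Apply (B.7) with $(c_1,c_2)=(1,0)$, or with $(c_1,c_2)=(0,1)$. On the support of $\alpha$, the first choice gives the constants $\beta_j=\delta$. The second gives $\beta_j(z)=\delta z$, for which $\|\beta_j^\circ\|=\delta/\sqrt{12}$. The law of the data is unchanged. Every estimator therefore errs with probability at least $1/2$ under one member of each pair.

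It remains to check that the three models belong to the class. In each, $p(v\mid U)=p_V(v)\omega(v)$, where $\omega$ is proportional to a product of two logistic densities evaluated at polynomials in $v$ of degree at most two. Only the constant terms of these polynomials depend on $U$. The logistic log-density has bounded first and second derivatives. Hence $\omega$, $1/\omega$, $\omega'$ and $\omega''$ are bounded on the support of $V$, uniformly in $U$.

Since $p_V+|p_V'|+|p_V''|\le Cp_V^{1/2}$, the density condition in (A2) follows. Also $\|Y\|_q=\|e_0+e_1S\|_q\le Cq^2$. Finally, (A3) and (A4) hold with $\nu_0=C$ and $\nu_j=C|\alpha_j|$.

**(C) The term $\epsilon_n$.** We construct a causal interaction that is masked by confounding. Let $\rho=c\epsilon_n$ with $c\le1$. Choose a set $J$ of $\lfloor n^\kappa/2\rfloor$ variants, with complement $I$. By (A5), $|I|\ge d/2$ and $|J|\rho^2\le1$.

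Put $\alpha_j=0$ for $j\in J$. For $l\in I$, draw the $\alpha_l$ independently from $N(0,s^2)$, where $s^2=2h^2/|I|$. The law of large numbers, a Gaussian tail bound and $\delta\ge4h\sqrt{L/d}$ show that (5) holds with prior probability $1-o(1)$. Let

$$\gamma=s^2\sum_{l\in I}\operatorname{Var}(X_l)\le2h^2\le2.$$

Under $P_0$, take $\beta\equiv0$. Let $V$ and $U_0$ be standard normal, and let $U_k\sim N(0,9\rho^2)$ for $k\in J$, all independent. The other $U_k$ are zero. Under $P_j$, $j\in J$, change only

$$\beta_j(z)=\rho z,\qquad U_j=-\rho(1+\gamma)V+\rho\{9-\gamma(1+\gamma)\}^{1/2}e,$$

where $e$ is another independent standard normal variable. Both $P_0$ and $P_j$ are mixed over the prior on $\alpha$.

In these models, $V$ given $U$ is normal with variance in $[1/4,1]$. We may take $\nu_0=1$, $\nu_k=C\rho$ on $J$, and $\nu_k=0$ on $I$. Whenever (5) holds, $Y$ is sub-Gaussian and (A2)–(A4) hold for large $M$. Under $P_j$ we have $\mathcal V=\{j\}$ and $\|\beta_j^\circ\|=\rho/\sqrt{12}$.

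Now regard $S,V,Z,Y$ as vectors of length $n$, and condition on the genotype matrix $\mathbf X$. Put

$$\Gamma=s^2\mathbf X_I\mathbf X_I^T,\qquad \Lambda=\Gamma-\gamma I_n,\qquad D_j=\operatorname{diag}(X_{1j},\ldots,X_{nj}).$$

The vectors $S\sim N(0,\Gamma)$ and $V\sim N(0,I_n)$ are independent, and $Z=S+V$. Given $Z$, the vector $Z-(1+\gamma)V$ is therefore normal, with mean $\Lambda(I_n+\Gamma)^{-1}Z$ and covariance

$$(1+\gamma)^2\Gamma(I_n+\Gamma)^{-1}=\gamma(1+\gamma)I_n+(1+\gamma)\Lambda(I_n+\Gamma)^{-1}.$$

The law of $(\mathbf X,Z)$ is the same under $P_0$ and $P_j$. Under $P_0$, the conditional law of $Y$ is $N(0,\Omega)$ for a diagonal matrix $\Omega\succeq I_n$. Under $P_j$, it is

$$N\big(\rho D_j\Lambda(I_n+\Gamma)^{-1}Z,\ \ \Omega+\rho^2(1+\gamma)D_j\Lambda(I_n+\Gamma)^{-1}D_j\big).$$

The covariance perturbation has operator norm at most $24\rho^2\le1/2$. The conditional divergence is then bounded by the squared norm of the mean plus the squared Frobenius norm of the perturbation. Averaging over $Z\sim N(0,I_n+\Gamma)$ and $\mathbf X$ gives

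$$\mathrm{KL}(P_j,P_0)\le C\rho^2E\operatorname{tr}\{\Lambda^2(I_n+\Gamma)^{-1}\}.$$

We bound the expected trace in two ways. First, $(x-\gamma)^2/(1+x)\le x+\gamma^2$ for $x\ge0$, so it is at most $n(\gamma+\gamma^2)\le6nh^2$. Second, it is at most

$$E\operatorname{tr}\Lambda^2=n(n-1)s^4\operatorname{tr}\{\operatorname{Cov}(X_I)^2\}+ns^4\operatorname{Var}(\|X_I\|^2)\le Cn^2h^4/d,$$

where the last step uses (A1). Therefore

$$\mathrm{KL}(P_j,P_0)\le C\rho^2\min(nh^2,\ n^2h^4/d)\le Cc^2L .$$

Since $\log|J|\asymp L$, the bound (B.13) exceeds $3/4$ for small $c$. Removing the prior mass $o(1)$ on which (5) fails leaves a worst-case error of at least $1/2$ over the class. □
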